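# Mask Overlaps Determine When Dropout and Random Gradient Masking Are Equivalent in Large ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maass and Chizat showed that dropout and Random Gradient Masking (RaM) have the same large-scale limit in ResNets when the masks are independent across depth or across width. We determine how far this equivalence extends. Consider a ResNet with two-layer perceptron blocks, depth $L$, width $M$ and embedding dimension $D$, and Bernoulli unit masks with an *arbitrary* joint law. After a fixed number of steps, the distance between the two dynamics is of order $\sqrt{D/(ML)}+\kappa$, where $\kappa$ measures the fluctuations of the overlap between two independent masks. The lower bound holds for every mask law and every nondegenerate learning problem, at any small fixed learning rate. The equivalence therefore holds if and only if $D=o(ML)$ and the effective rank of the mask correlation matrix diverges. No mask law improves on independent masks. When $D\asymp M$, stochastic depth attains the same optimal rate $L^{-1/2}$, whereas the previous bound was $\sqrt{D/L}$. When the effective rank stays bounded, we give a problem on which the trained predictors have different laws.

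## 1 Introduction

Dropout [Sri+14] trains a network through randomly chosen subnetworks. Random Gradient Masking (RaM) computes the forward and backward passes with the whole network and uses the masks only in the update. Only dropout biases the gradient. Nevertheless, Chizat, Marion and Yesbay [CMY25] proved that the two methods have the same limit in wide two-layer networks, and Maass and Chizat [MC26] extended this to deep ResNets.

**Correlated masks in large-scale models.** The analysis of [MC26] treats masks that are independent, shared across the width, or shared across the depth. It gives upper bounds only, and it needs independence along one of these two axes. Its formal extension to large $D$ multiplies the error $\sqrt{D/(ML)}$ by a factor that grows with mask sharing. For stochastic depth [Hua+16] the result is $\sqrt{D/L}$, which, as the authors point out, does not vanish for usual shapes. This leaves the following question.

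> *For which mask laws and network shapes is dropout equivalent to RaM, and at what rate?*

**Contributions.** We answer it for two-layer perceptron (2LP) blocks, without clipping and without any condition on the shape.

- For every joint law of Bernoulli unit masks, we find the distance between dropout and RaM up to constants (Theorem 3.1). This gives a necessary and sufficient condition for their equivalence.
- For the three variants of [MC26], dimension and mask sharing contribute *additively* (Theorem 3.2). Hence all three are equivalent to RaM when $D\asymp M$ and $L,M\to\infty$.
- We find the best rate that a dictionary of $s$ subnetworks can achieve (Corollary 3.3).
- When the condition on the masks fails, dropout and RaM can produce predictors with different expected losses (Theorem 4.1). So the failure is not an artifact of the coupling.

The mechanism is as follows. A freshly initialized unit contributes nothing on average. After one step, a unit contributes to the dropout forward pass only if it was kept *twice*: once to be trained and once to be used. The relevant quantity is thus the overlap of two masks. It can fluctuate even when every layer keeps exactly the expected number of units.

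**Organization.** Section 2 defines the dynamics and Section 3 states the main results. Section 4 treats an explicit example. The proofs are in the appendix.

### 1.1 Other related work

**Structured dropout.** Correlated masks occur in stochastic depth [Hua+16], DropBlock [GLL18] and Masksembles [Dur+21]. The last method uses a fixed dictionary of masks with controlled overlaps. For continuous-time dropout, [AH25] compares sampling schemes through the variance of the masked vector field. None of these works compares dropout with RaM. The link between concentration of overlaps and decay of pair correlations is classical in spin glass theory [Tal11].

**Large-scale limits of ResNets.** Without masks, Chizat [Chi25] proved convergence to a Mean ODE at rate $1/L+\sqrt{D/(ML)}$, with clipping and $D\lesssim M$. Chaintron, Chizat and Maass [CCM26] removed both restrictions, at the price of logarithmic factors. Gibson and Reisinger [GR26] proved a faster rate for the outputs, with clipping and shape constraints. We borrow the coupling with independent units from [Chi25], the grouping of layers from [CCM26], and the description of a unit by its history from [GR26]. A two-sided estimate cannot afford logarithmic losses, and we avoid them by a weighted operator bound.

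## 2 Setup

### 2.1 Training dynamics of ResNets with masks

**ResNets with 2LP blocks.** There are $N=ML$ units $a=(j,\ell)$, and $\ell_a$ denotes the layer of $a$. Unit $a$ has weights $Z^a=(U^a,V^a)\in\mathbb R^{2D}$. The inputs are $x_1,\dots,x_n\in\mathbb R^D$, and $g_i=\nabla\mathrm{loss}_i$.

At step $k$, each unit receives two diagonal matrices, a propagation mask $p_k^a$ and an update mask $m_k^a$. Set

$$P^a_{k,i}=U_k^a\cdot h_{k,i}^{\ell_a-1},\qquad Q^a_{k,i}=V_k^a\cdot p_k^ab_{k,i}^{\ell_a},\qquad Q'^a_{k,i}=V_k^a\cdot m_k^ab_{k,i}^{\ell_a}.$$

The forward and backward passes start from $h^0_{k,i}=x_i$ and $b^L_{k,i}=g_i(h^L_{k,i})$, and satisfy

$$h^\ell_{k,i}=h^{\ell-1}_{k,i}+\frac1N\sum_{\ell_a=\ell}\rho(P^a_{k,i})\,p_k^aV_k^a,\qquad b^{\ell-1}_{k,i}=b^\ell_{k,i}+\frac1N\sum_{\ell_a=\ell}\rho'(P^a_{k,i})Q^a_{k,i}\,U_k^a.\tag{1}$$

The update is

$$U^a_{k+1}=U^a_k-\frac\tau n\sum_i\rho'(P^a_{k,i})Q'^a_{k,i}\,h^{\ell_a-1}_{k,i},\qquad V^a_{k+1}=V^a_k-\frac\tau n\sum_i\rho(P^a_{k,i})\,m_k^ab^{\ell_a}_{k,i}.\tag{2}$$

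*GD-Dropout*, written with hats, takes $p_k=m_k$. *GD-RaM*, written with tildes, takes $p_k=I$. These are the dynamics of [MC26, Section 3.4] after dividing states and weights by $\sqrt D$ and absorbing fixed embeddings into the inputs and losses.

**Mask laws.** The arrays $m_k=(m_k^a)_a$ are i.i.d. over $k$ and independent of the initialization. All the $m_k^a$ have the same law, with mean $I$ and operator norm at most $B$. Their joint law across units is arbitrary. We write $\zeta=m-I$.

The masks are *Bernoulli* if their diagonal entries lie in $\{0,1/q\}$, with $1/B\le q\le1-1/B$. We then set $\sigma^2=(1-q)/q$. They are *unit masks* if each $m_k^a$ is a scalar.

**Overlap and effective rank.** For Bernoulli unit masks, let $R$ be the $N\times N$ correlation matrix of $m_0$, and define

$$O^\ell=\frac1N\sum_{\ell_a\le\ell}m_0^am_1^a,\qquad\kappa^2=\max_\ell\operatorname{Var}(O^\ell),\qquad r=\frac{(\operatorname{tr}R)^2}{\|R\|_F^2}\in[1,N].$$

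Up to normalization, $O^\ell$ counts the units of the first $\ell$ layers that are kept at two given steps. By independence of the steps,

$$\operatorname{Var}(O^\ell)=\frac1{N^2}\sum_{\ell_a,\ell_{a'}\le\ell}\big(2\sigma^2R_{aa'}+\sigma^4R_{aa'}^2\big).\tag{3}$$

The sum of the linear terms is nonnegative, since $R\succeq0$. Together with Cauchy–Schwarz, this gives

$$\sigma^4/r\le\kappa^2\le2\sigma^2/\sqrt r+\sigma^4/r.\tag{4}$$

So $\kappa\to0$ if and only if the effective rank $r$ diverges.

## 3 Main result

Fix a number of steps $K\ge1$ and a constant $B\ge2$. Positive constants $c,C,\tau_0$ depend only on $B$, $n$ and $K$. They never depend on $L$, $M$, $D$ or the mask law.

**Assumption 1 (Regularity).**

1. The functions $\rho$ and $\rho'$ are $B$-Lipschitz, $|\rho(0)|\le B$, and $0<\tau\le B$.
2. Each $g_i$ is $B$-Lipschitz, $\|g_i(0)\|\le B$, and $\|x_i\|\le B$.
3. The entries of the initial weights are i.i.d. and centered, with variance $1$ and subgaussian norm at most $B$.

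The lower bounds need the initial gradient with respect to $V$ not to vanish.

**Assumption 2 (Nondegeneracy).** $\ \mathbb E\big\|\frac1n\sum_i\rho(U_0\cdot x_i)\,g_i(x_i)\big\|^2\ge1/B$.

### 3.1 The exact rate for arbitrary mask laws

Run both methods with the same initialization and masks. For a family indexed by the units, write $\|X\|_N^2=\frac1N\sum_a\|X^a\|^2$. Define

$$\Delta^\ell=\max_{k\le K,\,i\le n}\Big(\|\hat h^\ell_{k,i}-\tilde h^\ell_{k,i}\|+\|\hat b^\ell_{k,i}-\tilde b^\ell_{k,i}\|+\|\hat Z_k-\tilde Z_k\|_N\Big),\qquad\Delta=\max_\ell\Delta^\ell.$$

We measure random errors by $[\![X]\!]=(\mathbb E\min\{1,\|X\|^2\})^{1/2}$. This quantity satisfies the triangle inequality and metrizes convergence in probability.

**Theorem 3.1 (Overlap criterion).** *Let Assumption 1 hold. Consider Bernoulli unit masks with any joint law, and set*

$$\epsilon=\min\Big\{1,\ \sqrt{\frac D{ML}}+\kappa\Big\}.$$

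*Then $\max_\ell[\![\Delta^\ell]\!]\le C\epsilon$ and $[\![\Delta]\!]\le C\epsilon^{2/3}$. If Assumption 2 holds and $\tau\le\tau_0$, then also*

$$\max_\ell\,[\![\Delta^\ell]\!]\ge c\tau\epsilon.$$

*In that case, for fixed $\tau$ and along any sequence of shapes and mask laws,*

$$\Delta\to0\text{ in probability}\quad\Longleftrightarrow\quad\frac D{ML}\to0\ \text{ and }\ r\to\infty.$$

Some remarks are in order.

- (Independent masks are optimal.) They have $\kappa\asymp N^{-1/2}$, so $\epsilon\asymp\min\{1,\sqrt{D/N}\}$. No correlation structure does better. Pairwise independent masks do as well.
- (Both ends of (4) occur.) Independent masks have $\kappa\asymp r^{-1/2}$. Now make all masks equal with probability $\eta\ge N^{-1/2}$, and independent otherwise. Then $r\asymp\eta^{-2}$ and $\kappa\asymp r^{-1/4}$.
- (Scope.) Unlike in [MC26], the constants depend on $K$ and $n$ rather than only on $K\tau$ and $\log n$. The bounds are in truncated mean square, without exponential tails, and weights are compared in RMS. The lower bound concerns hidden states. Low-dimensional outputs may depend more mildly on $D$, as in [GR26].

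### 3.2 Shared masks and small dictionaries

The next result allows masks that vary across coordinates. It includes dropout applied to the output of each block, which is width-shared.

**Theorem 3.2 (Sharing and dimension are additive).** *Let Assumption 1 hold. Suppose the masks are (i) independent across units, (ii) equal within each layer and independent across layers, or (iii) equal across layers and independent across $j$. Let $\beta^2=1$, $M$ or $L$ respectively, and set $\epsilon=\min\{1,\sqrt{(D+\beta^2)/(ML)}\}$. Then $[\![\Delta]\!]\le C\epsilon$. If the masks are Bernoulli, Assumption 2 holds and $\tau\le\tau_0$, then $[\![\Delta]\!]\ge c\tau\epsilon$.*

| Masks | Formal bound in [MC26] | Exact order | When $D\asymp M$ |
|---|---|---|---|
| independent | $1/L+\sqrt{D/(ML)}$ | $\sqrt{D/(ML)}$ | $L^{-1/2}$ |
| width-shared | $\sqrt{D/L}$ | $\sqrt{D/(ML)}+L^{-1/2}$ | $L^{-1/2}$ |
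| depth-shared | $1/L+\sqrt{D\log L/M}$ | $\sqrt{D/(ML)}+M^{-1/2}$ | $L^{-1/2}+M^{-1/2}$ |

For $D\gtrsim M$, stochastic depth is thus as close to RaM as standard dropout is.

**Corollary 3.3 (Number of subnetworks).** *Under the assumptions of the lower bound in Theorem 3.1, every mask law supported on $s$ patterns satisfies*

$$\max_\ell\,[\![\Delta^\ell]\!]\ge c\tau\min\{1,\sqrt{D/N}+s^{-1/2}\}.$$

*For $q=1/2$ and $s=2^t\ge2$, some law on at most $s$ patterns achieves $\max_\ell[\![\Delta^\ell]\!]\le C(\sqrt{D/N}+s^{-1/2})$.*

*Proof.* We have $r\le\operatorname{rank}R\le s-1$, so the lower bound follows from (4).

For the upper bound we use the classical construction of pairwise independent bits. Label the units by nonzero vectors $\lambda_a\in\mathbb F_2^t$, using each label at most $\lceil N/(s-1)\rceil$ times. Set $\zeta^a=(-1)^{\lambda_a\cdot\omega}$ with $\omega$ uniform in $\mathbb F_2^t$. Then $R_{aa'}=\mathbf 1\{\lambda_a=\lambda_{a'}\}$, and (3) gives $\kappa^2\le3/(s-1)+3/N$. ∎

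So order $ML/D$ subnetworks are needed for the optimal rate, and at $q=1/2$ they suffice.

### 3.3 The quenched and limit dynamics

The proofs separate the two sources of randomness. We first freeze the masks and average over the initialization only. This average is denoted $\mathbb E_0$.

**A single unit.** A *history* is a collection $H=(h_{k,i},b_{k,i})_{k\le K,i\le n}$ of vectors in $\mathbb R^D$. Given $H$ and masks $\mathbf m=(m_k)_k$, train one freshly initialized unit by (2), with the entries of $H$ in place of the passes. Call the resulting weights $(U_k,V_k)$, and set

$$\Phi_{k,i}(H,\mathbf m,p)=\mathbb E_0\big[\rho(U_k\cdot h_{k,i})\,pV_k\big],\qquad\Psi_{k,i}(H,\mathbf m,p)=\mathbb E_0\big[\rho'(U_k\cdot h_{k,i})(V_k\cdot pb_{k,i})\,U_k\big].$$

**Quenched model.** Write $\bar H^\ell=(\bar h^{\ell-1}_{k,i},\bar b^\ell_{k,i})_{k,i}$. With the same boundary conditions as in (1), define

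$$\bar h^\ell_{k,i}=\bar h^{\ell-1}_{k,i}+\frac1N\sum_{\ell_a=\ell}\Phi_{k,i}(\bar H^\ell,\mathbf m^a,p^a_k),\qquad\bar b^{\ell-1}_{k,i}=\bar b^\ell_{k,i}+\frac1N\sum_{\ell_a=\ell}\Psi_{k,i}(\bar H^\ell,\mathbf m^a,p_k^a).\tag{5}$$

The recursion is explicit, because $\Phi_{k,i}$ involves only $h_{k,i}$ and earlier steps, and $\Psi_{k,i}$ involves $b_{k,i}$ in addition. Let $\bar Z^a$ be the unit trained from $Z_0^a$ along $\bar H^{\ell_a}$ with masks $\mathbf m^a$. Given the masks, the passes (5) are deterministic and the $\bar Z^a$ are independent.

**Proposition 3.4 (Quenched approximation).** *Under Assumption 1, for all deterministic diagonal masks $p_k^a,m_k^a$ of norm at most $B$,*

$$\Big[\!\Big[\max_{k\le K,\,i,\,\ell}\big(\|h^\ell_{k,i}-\bar h^\ell_{k,i}\|+\|b^\ell_{k,i}-\bar b^\ell_{k,i}\|+\|Z_k-\bar Z_k\|_N\big)\Big]\!\Big]\le C\sqrt{D/N}.$$

The factor $\sqrt D$ comes from the norm of the initial weights, and these stay independent however the masks are shared. Mask correlations act only on $\Phi$ and $\Psi$, which are bounded uniformly in $D$. This is why the two errors add.

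**Limit model.** The Mean ODE of [MC26] is $\partial_sh_{k,i}=\mathbb E\,\Phi_{k,i}(H(s),\mathbf m,I)$ and $\partial_sb_{k,i}=-\mathbb E\,\Psi_{k,i}(H(s),\mathbf m,I)$. Here $\mathbb E$ averages over the masks of one unit.

**Theorem 3.5 (Collapse).** *After adding $C/L$, the upper bounds of Theorems 3.1 and 3.2 also hold for the distance between the passes of either method at layer $\ell$ and those of the Mean ODE at $s=\ell/L$.*

This proves and sharpens the formal large-$D$ claim of [MC26], in our metric.

## 4 An explicit example

The distance $\Delta$ involves a coupling and the masked passes. We now compare the laws of the trained predictors, evaluated without masks.

Take $D\ge2$, $n=1$, $\rho(t)=t$, $x_1=e_1$, $\tau=1/2$ and $\mathrm{loss}(h)=\frac12(e_2\cdot h-y)^2$, with a label $y\in(0,1]$. Let $\hat f$ and $\tilde f$ be the values of $e_2\cdot h^L$ in the unmasked network after two steps of dropout and of RaM. Let $\mathcal L(f)=\min\{1,\frac12(f-y)^2\}$.

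**Theorem 4.1 (Separation in law).** *For any initialization as in Assumption 1, any law of Bernoulli unit masks, and $0<y\le cr^{-3}$,*

$$\mathbb E\,\mathcal L(\hat f)-\mathbb E\,\mathcal L(\tilde f)\ge c\,y^2r^{-3}-C\sqrt{D/(ML)}.$$

Thus if $D=o(ML)$ and $r$ stays bounded, one fixed problem separates the two methods under every coupling.

For instance, let $M$ be even, and let a single fair coin decide whether all layers keep their left half or their right half. Every layer keeps exactly $M/2$ units, yet $r=1$. The proof shows that, in the limit, RaM gives $\tilde f=y+O(y^2)$. Dropout gives $\hat f=O(y^2)$ or $\hat f=2y+O(y^2)$, with equal probabilities. To leading order, RaM has fitted the label while dropout still has its initial loss.

## 5 Conclusion

Dropout and RaM are equivalent exactly when the network has many more units than embedding dimensions and the overlap of two masks concentrates. In the regime $D=o(ML)$, a scheme of Bernoulli unit masks can therefore keep an effect beyond gradient masking only if its effective rank stays bounded. Two questions remain open.

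- What is the exact rate for low-dimensional outputs? The results of [GR26] suggest that $\sqrt{D/N}$ should be replaced by $D/N+N^{-1/2}$.
- Can masks that depend on the current weights beat $\sqrt{D/N}$? Our lower bound uses their independence from the initialization.

## A Proofs

Throughout, $\gamma=D/N$, $U_k=U_0+u_k$ and $V_k=V_0+v_k$.

### A.1 Properties of the mean dynamics

**Lemma A.1.** *On each ball of histories, the maps $\Phi_{k,i}$ and $\Psi_{k,i}$ are bounded and Lipschitz in $H$. So are $u_k$ and $v_k$, as maps into $L^s$ for any finite $s$. The constants do not depend on $D$ or on the masks. If only the entries of steps before $k$ are bounded, then $\|\Phi_{k,i}\|\le C(1+\|h_{k,i}\|)$ and $\|\Psi_{k,i}\|\le C\|b_{k,i}\|$.*

*Proof.* Call a random function of $H$ *tame* if, on each ball, it is bounded and Lipschitz into every $L^s$ with constants independent of $D$. The entries of $H$ are tame. So are their inner products with $U_0$ and $mV_0$, because $\|U_0\cdot z\|_{L^s}\le C_s\|z\|$, and likewise for $V_0$.

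By Hölder's inequality, tameness is preserved by sums, products, inner products and composition with Lipschitz functions. Induction in (2) shows that $u_k$, $v_k$, $U_k\cdot h_{k,i}$ and $V_k\cdot pb_{k,i}$ are tame.

Finally, for any scalar random variable $\xi$, testing against unit vectors gives

$$\|\mathbb E_0[\xi U_0]\|\le\|\xi\|_{L^2},\qquad\|\mathbb E_0[\xi V_0]\|\le\|\xi\|_{L^2}.\tag{6}$$

Split $U_k=U_0+u_k$ and $V_k=V_0+v_k$ in the definitions of $\Phi$ and $\Psi$. The Lipschitz and growth bounds then follow from (6) and Cauchy–Schwarz. ∎

By induction on $k$ and Grönwall's lemma, the quenched passes are bounded by $C$ and change by at most $C/L$ per layer. In the same way, the Mean ODE is well posed, bounded and $C$-Lipschitz in $s$.

### A.2 Random matrix estimates

For a family $A=(A^a)$ of vectors, let $\mathsf n(A)=\sup_{\|z\|\le1}\|(A^a\cdot z)_a\|_N$, so that $\mathsf n(A)\le\|A\|_N$. The inequalities of Cauchy–Schwarz and Minkowski give

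$$\Big\|\frac1N\sum_a\xi^aA^a\Big\|\le\mathsf n(A)\|\xi\|_N,\qquad\Big\|\Big(A^a\cdot\frac1N\sum_{\ell_{a'}<\ell_a}f^{a'}\Big)_a\Big\|_N\le\mathsf n(A)\,\frac1N\sum_a\|f^a\|.\tag{7}$$

To two families $A,A'$ we associate the operator

$$(T\xi)^a=\frac1N\sum_{\ell_{a'}<\ell_a}(A^a\cdot A'^{a'})\,\xi^{a'}.$$

We identify an interval $I$ of layers with its set of units. Note that $\mathbf 1_IT\mathbf 1_I=0$ when $I$ is a single layer.

We also use a *greedy partition*. If the layers carry a total mass $\mu$, they split into at most $1+2\mu/\varepsilon$ intervals, each of which is a single layer or has mass at most $\varepsilon$. Indeed, if each interval is chosen as long as possible, any two consecutive intervals have total mass above $\varepsilon$.

**Lemma A.2.** *Let $D\le N$. Let the vectors $A^a,A'^a$ be jointly independent and centered, with subgaussian norms at most $C$. With probability at least $1-C/N$, the following hold for all $\theta\in[\gamma,1]$, all sets $S$ of at most $\theta N$ units, and all intervals $I$:*

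1. $\mathsf n(\mathbf 1_SA)+\mathsf n(\mathbf 1_SA')\le C\theta^{1/3}$;
2. $\|\mathbf 1_IT\mathbf 1_I\|\le C\sqrt{(|I|+\log N)/N}$;
3. $\|\mathbf 1_ST\|\le C\theta^{1/6}$.

*Proof.* The standard net argument [Ver18, Section 4.4] gives the following fact. An $s\times d$ matrix with independent centered rows of subgaussian norm at most $\varsigma$ has norm at most $C\varsigma\sqrt{s+d+t}$, with probability at least $1-2e^{-t}$.

For item 1, apply this to each set of size $s$, with $t=s\log(eN/s)+2\log N$, and take a union bound. We get

$$\mathsf n(\mathbf 1_SA)^2\le C\Big(\gamma+\theta\log(e/\theta)+\frac{\log N}N\Big)\le C\theta^{2/3},$$

using $1/N\le\gamma\le\theta$. The same holds for $A'$.

For item 2, condition on $A'$ with $\mathsf n(A')\le C$. The rows of $\mathbf 1_IT\mathbf 1_I$ are then independent and centered. By (7), their subgaussian norms are at most $C/\sqrt N$. Take $t=3\log N$ and a union bound over the at most $N^2$ intervals.

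For item 3, give each unit mass $1/N$ and take the greedy partition with $\varepsilon=\theta^{1/3}$. By item 2, the block diagonal part of $T$ has norm at most $C\theta^{1/6}$. The rest of $\mathbf 1_ST$ is a sum of at most $C\theta^{-1/3}$ rectangular blocks with disjoint sets of rows. Each has norm at most $\mathsf n(\mathbf 1_SA)\,\mathsf n(A')\le C\theta^{1/3}$. Their sum has squared norm at most $C\theta^{-1/3}\theta^{2/3}$. ∎

### A.3 Proof of Proposition 3.4

**Step 1: Set-up.** Since $[\![\cdot]\!]\le1$, we may assume that $\gamma$ is below a small constant. Then $N\ge1/\gamma$ is large. Bars refer to the quenched model, and $\delta$ denotes a ResNet quantity minus its quenched counterpart. Set

$$G^a=1+\sum_{k,i}\Big(|U_0^a\cdot\bar h_{k,i}^{\ell_a-1}|+|V_0^a\cdot p_k^a\bar b_{k,i}^{\ell_a}|+|V_0^a\cdot m_k^a\bar b_{k,i}^{\ell_a}|\Big).$$

The $G^a$ are independent, with uniformly bounded moments of every order. By induction in (2),

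$$\|\bar u_k^a\|+\|\bar v_k^a\|+|\bar P^a_{k,i}|+|\bar Q^a_{k,i}|+|\bar Q'^a_{k,i}|\le CG^a.$$

Let $J=K+1$, $\Lambda=\gamma^{-1/(6J+6)}$ and $w^a=\min\{G^a,\Lambda\}$.

The *forward pairs* are $(A,A')=(U_0,p_kV_0)$. The *backward pairs* are $(p_kV_0,U_0)$ and $(m_kV_0,U_0)$, for which we reverse the order of the layers. Let $\Omega_0$ be the event that Lemma A.2 holds for all these pairs and that $\frac1N\sum_a(G^a)^{6J+12}\le C$. By Chebyshev's inequality, $\mathbb P(\Omega_0)\ge1-C/N$.

On $\Omega_0$, the set $\{a:t\le w^a<t+1\}$ has at most $\theta_tN$ elements, where $\theta_t=\min\{1,\gamma+Ct^{-6J-12}\}$. Summing items 1 and 3 of Lemma A.2 over these sets gives, for every pair,

$$\mathsf n(w^JA)+\|w^JT\|\le C\sum_{1\le t\le\Lambda}t^J\theta_t^{1/6}\le C(1+\Lambda^{J+1}\gamma^{1/6})\le C.\tag{8}$$

This bound is what avoids logarithmic losses.

**Step 2: The sampling error.** We drop the indices $k,i$ and define

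$$W^\ell=\frac1N\sum_{\ell_a\le\ell}\rho(\bar P^a)p^a\bar V^a-\mathbb E_0[\,\cdot\,],\qquad W'^\ell=\frac1N\sum_{\ell_a>\ell}\rho'(\bar P^a)\bar Q^a\bar U^a-\mathbb E_0[\,\cdot\,],$$

where $\mathbb E_0[\,\cdot\,]$ is the mean of the preceding sum. Let $\mathcal E$ be $\|G^J\mathbf 1_{G>\Lambda}\|_N$ plus the sum over $k,i$ of

$$\max_\ell\|W^\ell\|+\max_\ell\|W'^\ell\|+\|G^JU_0\cdot W\|_N+\|G^JpV_0\cdot W'\|_N+\|G^JmV_0\cdot W'\|_N.$$

In the last three terms, unit $a$ is paired with $W^{\ell_a-1}$ or with $W'^{\ell_a}$.

We claim that $\mathbb E_0\mathcal E^2\le C\gamma$. The summands of $W$ and $W'$ are independent, with second moments at most $CD$. Doob's inequality therefore handles the two maxima. The vectors $W^{\ell_a-1}$ and $W'^{\ell_a}$ are independent of unit $a$. Conditioning on them and using Hölder's inequality handles the three inner products. Finally,

$$\mathbb E_0[G^{2J}\mathbf 1_{G>\Lambda}]\le\Lambda^{-6J-6}\,\mathbb E_0G^{8J+6}\le C\gamma.$$

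From now on we work on $\Omega_0\cap\{\mathcal E\le1\}$.

**Step 3: Stability of one pass.** Let $(A,A')$ be a forward pair. Put $\tilde A=A+\alpha$ and $\tilde A'=A'+\alpha'$, where $\alpha,\alpha'$ are any families with $\|\alpha\|_N+\|\alpha'\|_N\le C$. Suppose that

$$z^\ell=W^\ell+e+\frac1N\sum_{\ell_a\le\ell}(\xi^a\tilde A'^a+f^a),\qquad|\xi^a|\le B|\tilde A^a\cdot z^{\ell_a-1}|+\eta^a,\tag{9}$$

with $\|e\|+\frac1N\sum_a\|f^a\|+\|\eta\|_N\le C\mathcal E$. We claim that

$$\max_\ell\|z^\ell\|+\big\|\big((w^a)^JA^a\cdot z^{\ell_a-1}\big)_a\big\|_N\le C\mathcal E.\tag{10}$$

Let $\tilde T$ be the operator associated with $(\tilde A,\tilde A')$. By (7) and (9), $|\xi|\le B|\tilde T\xi|+\eta'$ with $\|\eta'\|_N\le C\mathcal E$. Give unit $a$ the mass $(1+\|\alpha^a\|^2+\|\alpha'^a\|^2)/N$, and call this measure $\mu$. By (7) and item 2 of Lemma A.2,

$$\|\mathbf 1_I\tilde T\mathbf 1_I\|\le\|\mathbf 1_IT\mathbf 1_I\|+\mathsf n(A)\|\mathbf 1_I\alpha'\|_N+\|\mathbf 1_I\alpha\|_N\,\mathsf n(\tilde A')\le C\sqrt{\mu(I)+\frac{\log N}N}.$$

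In particular $\|\tilde T\|\le C$. Since $N$ is large, a greedy partition yields at most $C$ intervals with $B\|\mathbf 1_I\tilde T\mathbf 1_I\|\le1/2$. On each of them,

$$\|\mathbf 1_I\xi\|_N\le C\|\mathbf 1_{<I}\xi\|_N+C\mathcal E,$$

where $\mathbf 1_{<I}$ selects the earlier layers. Iterating over the intervals gives $\|\xi\|_N\le C\mathcal E$. The first half of (10) now follows from (7).

For the second half, write

$$A^a\cdot z^{\ell_a-1}=A^a\cdot W^{\ell_a-1}+(T\xi)^a+A^a\cdot\Big(e+\frac1N\sum_{\ell_{a'}<\ell_a}(\xi^{a'}\alpha'^{a'}+f^{a'})\Big).$$

After multiplication by $w^J$, the first term is controlled by $\mathcal E$, and the other two by (7) and (8). This proves (10).

With the layers reversed and $W'$ in place of $W$, the same argument applies to the pair $(p_kV_0,U_0)$. The last display then also gives (10) for $A=m_kV_0$.

**Step 4: Induction over the training steps.** We show that $\|w^{J-k}\delta Z_k\|_N\le C\mathcal E$ for $k\le K$. This is clear for $k=0$. Assume it at step $k$, so that $\|u_k\|_N+\|v_k\|_N\le C$.

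*Forward pass.* With $\xi=\rho(P)-\rho(\bar P)$, we have

$$\delta h^\ell=W^\ell+\frac1N\sum_{\ell_a\le\ell}\big(\xi^ap^aV^a+\rho(\bar P^a)p^a\delta v^a\big),\qquad\delta P=U\cdot\delta h+\delta u\cdot\bar h.$$

This has the form (9), with $e=0$ and $\eta=C\|\delta u\|$. Hence $\max_\ell\|\delta h^\ell\|\le C\mathcal E$ and $\|h^\ell\|\le C$. Writing instead $\delta P=U_0\cdot\delta h+\bar u\cdot\delta h+\delta u\cdot h$, we obtain from (10) that $\|w^{J-k}\delta P\|_N\le C\mathcal E$.

*Backward pass.* Now let $\xi=\rho'(P)Q-\rho'(\bar P)\bar Q$. Since $\rho'$ is bounded and Lipschitz,

$$|\xi|\le B|\delta Q|+CG\min\{1,|\delta P|\}\le B|\delta Q|+Cw|\delta P|+CG\mathbf 1_{G>\Lambda}.\tag{11}$$

Moreover,

$$\delta b^\ell=W'^\ell+\delta b^L+\frac1N\sum_{\ell_a>\ell}\big(\xi^aU^a+\rho'(\bar P^a)\bar Q^a\delta u^a\big),\qquad\delta Q=pV\cdot\delta b+\delta v\cdot p\bar b.$$

We have $\|\delta b^L\|\le B\|\delta h^L\|$ and $J-k\ge1$, so this is again of the form (9). Hence $\max_\ell\|\delta b^\ell\|\le C\mathcal E$ and $\|b^\ell\|\le C$. From $\delta Q'=mV_0\cdot\delta b+m\bar v\cdot\delta b+\delta v\cdot mb$ we get $\|w^{J-k}\delta Q'\|_N\le C\mathcal E$.

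*Update.* By (2) and the analogue of (11) for $Q'$, each unit satisfies

$$\|\delta Z_{k+1}\|\le\|\delta Z_k\|+C\sum_i\Big(|\delta Q'|+w|\delta P|+G\mathbf 1_{G>\Lambda}+G\|\delta h\|+G\|\delta b\|\Big).$$

Multiplying by $w^{J-k-1}$ and taking $\|\cdot\|_N$ completes the induction.

**Step 5: Conclusion.** All errors are at most $C\mathcal E$ on $\Omega_0\cap\{\mathcal E\le1\}$. Their truncated second moment is thus at most $\mathbb P(\Omega_0^c)+C\,\mathbb E_0\mathcal E^2\le C\gamma$. ∎

### A.4 Upper bounds in Theorems 3.1, 3.2 and 3.5

**Step 1: Reduction to sums over the masks.** Define deterministic passes $h^\star,b^\star$, with histories $H^{\star\ell}$, by replacing $\Phi$ and $\Psi$ in (5) with their averages over the masks. The maps $\Phi_{k,i}$ and $\Psi_{k,i}$ are linear in $p$ and depend on $\mathbf m$ only through $m_0,\dots,m_{k-1}$. So the averages are the same for $p_k=m_k$ and for $p_k=I$, and both methods have the same $H^\star$. These passes are also bounded, with increments at most $C/L$.

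For either method, define

$$X^\ell_{k,i}=\frac1N\sum_{\ell_a\le\ell}\Phi_{k,i}(H^{\star\ell_a},\mathbf m^a,p_k^a)-\mathbb E[\,\cdot\,].$$

Define $Y^\ell_{k,i}$ in the same way from $\Psi$. Let $\chi^\ell$ be the sum of $\|X^\ell_{k,i}\|+\|Y^\ell_{k,i}\|$ over $k$, $i$ and the two methods, and let $\bar\chi=\chi^L+\frac1L\sum_\ell\chi^\ell$. We claim that, surely,

$$\|\bar h^\ell_{k,i}-h^{\star\ell}_{k,i}\|+\|\bar b^\ell_{k,i}-b^{\star\ell}_{k,i}\|\le C(\chi^\ell+\bar\chi).\tag{12}$$

Assume this for the steps before $k$, and let $e^\ell$ be the forward error at step $k$. Lemma A.1 gives

$$e^\ell\le\chi^\ell+C\bar\chi+\frac CL\sum_{\ell'<\ell}e^{\ell'}.$$

Grönwall's lemma yields $e^\ell\le\chi^\ell+C\bar\chi$. The backward error obeys the reversed inequality, with source $\|Y^L-Y^\ell\|+Be^L+C\bar\chi$. This proves (12).

By Lemma A.1 and (12), the quenched weights of the two methods differ by at most $C(\frac1L\sum_\ell(\chi^\ell)^2+\bar\chi^2)^{1/2}$ in mean square over the initialization and the units. Applying Proposition 3.4 conditionally on the masks, we obtain

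$$\max_\ell\,[\![\Delta^\ell]\!]\le C\sqrt\gamma+C\max_\ell\|\chi^\ell\|_{L^2},\qquad[\![\Delta]\!]\le C\sqrt\gamma+C\big\|\max_\ell\chi^\ell\big\|_{L^2}.\tag{13}$$

The same bounds hold for the distance from the passes of each method to $h^\star,b^\star$. The Mean ODE, sampled at $s=\ell/L$, satisfies the recursion for $h^\star,b^\star$ up to $C/L^2$ per layer. The argument for (12) then shows that it lies within $C/L$ of them. So Theorem 3.5 follows from the bounds on $\chi$ below.

**Step 2: The three variants.** The summands of $X$ and $Y$ are bounded by $C/N$. In cases (i) and (ii), the layers contribute independent centered increments. Doob's inequality bounds $\|\max_\ell\chi^\ell\|_{L^2}$ by $C/\sqrt N$ and $C/\sqrt L$ respectively.

In case (iii), each layer increment has $L^2$ norm at most $C/(L\sqrt M)$. Summing these norms gives $C/\sqrt M$. In all three cases the bound is $C\beta/\sqrt N$.

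**Step 3: Arbitrary Bernoulli unit masks.** The products $\zeta_S=\prod_{t\in S}\zeta_t$, for $S\subseteq\{0,\dots,k\}$, form an orthogonal basis of the functions of one unit's masks. Hence

$$\Phi_{k,i}(H,\mathbf m,p_k)=\sum_Sc_S(H)\,\zeta_S,\qquad c_S(H)=\sigma^{-2|S|}\,\mathbb E[\Phi_{k,i}\,\zeta_S].$$

The coefficients $c_S$ are bounded and Lipschitz by Lemma A.1. Put $\Sigma_S^\ell=\frac1N\sum_{\ell_a\le\ell}\zeta_S^a$. Since $H^{\star\ell}$ changes by at most $C/L$ per layer, summation by parts gives

$$\|X^\ell_{k,i}\|\le C\sum_{S\ne\emptyset}\Big(|\Sigma^\ell_S|+\frac1L\sum_{\ell'}|\Sigma_S^{\ell'}|\Big).$$

The same bound holds for $Y$. By independence of the steps,

$$\mathbb E(\Sigma_S^\ell)^2=\frac1{N^2}\sum_{\ell_a,\ell_{a'}\le\ell}(\sigma^2R_{aa'})^{|S|}\le C\kappa^2.$$

For $|S|=1$ this follows from the linear term of (3). For $|S|\ge2$ it follows from the quadratic term, as $|R_{aa'}|\le1$. Thus $\max_\ell\|\chi^\ell\|_{L^2}\le C\kappa$.

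Finally, $\chi^\ell$ changes by at most $C/L$ per layer. Restricting to a grid of $t+1$ layers gives $\|\max_\ell\chi^\ell\|_{L^2}\le C(\sqrt t\,\kappa+1/t)$. Take $t=\lceil\kappa^{-2/3}\rceil$ and apply (13). ∎

### A.5 Lower bounds in Theorems 3.1 and 3.2

Write $\mathsf d=\max_\ell[\![\Delta^\ell]\!]$, so that $\mathsf d\le[\![\Delta]\!]$.

**Step 1: The first forward pass gives $\mathsf d\ge c\min\{1,\sqrt\gamma\}$.** By Assumption 2, some input $x$ satisfies $\|\rho(U_0\cdot x)\|_{L^2}\ge c$. For a small constant $\varepsilon\in(0,1)$, set

$$\ell_0=\Big\lceil\frac{\varepsilon L}{\max\{1,\gamma\}}\Big\rceil,\qquad\nu=\frac{\gamma\ell_0}L.$$

Then $\nu\ge\varepsilon\min\{1,\gamma\}$ and $\gamma(\ell_0-1)/L\le\varepsilon$.

At step $0$, order the units by layer. For either method, $h^\ell-x$ is then a sum of martingale differences $d_a=\frac1N\rho(P^a)p^aV_0^a$. Burkholder's inequality in Hilbert space [Bur88] gives $\|\sum_ad_a\|_{L^4}^2\le9\sum_a\|d_a\|_{L^4}^2$. Therefore

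$$\|h^\ell-x\|_{L^4}^2\le\frac{C\gamma}L\sum_{\ell'<\ell}\big(1+\|h^{\ell'}-x\|_{L^4}^2\big).$$

By Grönwall's lemma, $\|h^\ell-x\|_{L^4}^2\le C\gamma\ell/L$ for $\ell\le\ell_0$. For $\varepsilon$ small, it follows that $\mathbb E\rho(\tilde P^a)^2\ge c$ whenever $\ell_a\le\ell_0$.

Let $\delta=\hat h^{\ell_0}-\tilde h^{\ell_0}$, and let $m^{a,d}$ be the $d$-th diagonal entry of $m_0^a$. By orthogonality of martingale differences,

$$\mathbb E\|\delta\|^2=\frac1{N^2}\sum_{\ell_a\le\ell_0}\sum_{d=1}^D\mathbb E\big(m^{a,d}\rho(\hat P^a)-\rho(\tilde P^a)\big)^2\ge c\nu.$$

For the inequality, keep only the event $m^{a,d}=0$. It has probability $1-q$ and is independent of $\tilde P^a$. We also have $\mathbb E\|\delta\|^4\le C\nu^2$. By the Paley–Zygmund inequality, $\|\delta\|^2\ge c\nu$ with probability at least $c$, which proves the claim.

**Step 2: The vector field after one update.** We turn to the quenched models. Since $V_0$ is centered and independent of $U_0$, we have $\Phi_{0,i}=\Psi_{0,i}=0$. Hence $\bar h^\ell_{0,i}=x_i$ and $\bar b^\ell_{0,i}=g_i(x_i)$ for both methods. It follows that $\Phi_{1,i}=pF(h_{1,i},m_0)$, where

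$$F(h,m)=\mathbb E_0\big[(V_0-\tau m\Gamma)\,\rho\big((U_0-\tau\Gamma_m)\cdot h\big)\big],$$

$$\Gamma=\frac1n\sum_i\rho(U_0\cdot x_i)g_i(x_i),\qquad\Gamma_m=\frac1n\sum_i\rho'(U_0\cdot x_i)\big(V_0\cdot mg_i(x_i)\big)x_i.$$

Both $F$ and its derivative in $h$ vanish at $\tau=0$. By (6) and the Lipschitz continuity of $\rho$ and $\rho'$, both are $O(\tau)$ on bounded sets.

Let $\bar F(h)=\mathbb EF(h,m_0)$. The first-order term of $F$ in $\tau$ is linear in $m$, and (6) bounds the remainder by $C\tau^2$. Hence

$$\frac1n\sum_ig_i(x_i)\cdot\bar F(x_i)=-\tau\,\mathbb E_0\big(\|\Gamma\|^2+\|\Gamma_I\|^2\big)+O(\tau^2).$$

For $\tau\le\tau_0$, Assumption 2 thus gives an input $x=x_i$ with $\|\bar F(x)\|\ge c\tau$.

**Step 3: The second forward pass.** Let $z^\ell$ and $z^\ell+\delta^\ell$ be the quenched forward passes of RaM and of dropout at step $1$ on this input. The path $z$ depends only on $m_0$ and has increments at most $C\tau/L$. Subtracting the two recursions gives

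$$\delta^\ell=\Xi^\ell+\frac1N\sum_{\ell_a\le\ell}m_1^a\Big(F(z^{\ell_a-1}+\delta^{\ell_a-1},m_0^a)-F(z^{\ell_a-1},m_0^a)\Big),$$

$$\Xi^\ell=\frac1N\sum_{\ell_a\le\ell}\zeta_1^aF(z^{\ell_a-1},m_0^a).$$

Therefore $\max_\ell\|\Xi^\ell\|_{L^2}\le C\max_\ell\|\delta^\ell\|_{L^2}$. Since $\delta^\ell$ is bounded, $[\![\delta^\ell]\!]\ge c\|\delta^\ell\|_{L^2}$. Proposition 3.4 now gives

$$\mathsf d\ge c\max_\ell\|\Xi^\ell\|_{L^2}-C\sqrt\gamma.\tag{14}$$

*Unit masks.* Here $F(h,0)=0$, so $F(h,m)=m\bar F(h)$ for $m\in\{0,1/q\}$. Put $\Sigma^\ell=\frac1N\sum_{\ell_a\le\ell}m_0^a\zeta_1^a$. The vector $\bar F(z^\ell)$ changes by at most $C\tau^2/L$ per layer, so summation by parts gives

$$\|\Xi^\ell-\Sigma^\ell\bar F(x)\|\le C\tau^2\Big(|\Sigma^\ell|+\frac1L\sum_{\ell'}|\Sigma^{\ell'}|\Big).$$

By (3),

$$\mathbb E(\Sigma^\ell)^2=\frac1{N^2}\sum_{\ell_a,\ell_{a'}\le\ell}\big(\sigma^2R_{aa'}+\sigma^4R_{aa'}^2\big)\ge\tfrac12\operatorname{Var}(O^\ell).$$

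Choosing the layer that maximizes $\|\Sigma^\ell\|_{L^2}$, we get $\max_\ell\|\Xi^\ell\|_{L^2}\ge c\tau\kappa$ for $\tau\le\tau_0$.

*The three variants.* The units form $N/\beta^2$ groups $\mathcal G$ of size $\beta^2$, with one independent mask per group. Averaging first over $m_1$ gives

$$\mathbb E\|\Xi^L\|^2=\frac{\sigma^2}{N^2}\sum_{\mathcal G}\mathbb E\Big\|\sum_{a\in\mathcal G}F(z^{\ell_a-1},m_0^a)\Big\|^2\ge c\,\frac{\tau^2\beta^2}N.$$

The inequality follows from Jensen's inequality and $\mathbb EF(z^{\ell_a-1},m_0^a)=\bar F(x)+O(\tau^2)$.

**Step 4: Conclusion.** If $\gamma\ge1$, Step 1 suffices. Otherwise $\sqrt\gamma\le C\mathsf d$ by Step 1. Then (14) gives $\tau\kappa\le C\mathsf d$ or $\tau\beta/\sqrt N\le C\mathsf d$, according to the case. This proves both lower bounds. The equivalence in Theorem 3.1 follows from (4). ∎

### A.6 Proof of Theorem 4.1

We use the quenched model with $K=2$ and $p_2=I$, and write $\langle\cdot\rangle$ for the average over units. For linear $\rho$,

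$$\Phi_k=pE_kh_k,\qquad\Psi_k=pE_k^\top b_k,\qquad E_k=\mathbb E_0[V_kU_k^\top].$$

Matrix errors below are in operator norm.

**Step 1: The quenched outputs.** At step $0$ we have $\bar h=e_1$ and $\bar b=-ye_2$. Hence

$$U_1=U_0+\tfrac y2m_0(V_0\cdot e_2)e_1,\qquad V_1=V_0+\tfrac y2m_0(U_0\cdot e_1)e_2.$$

This gives $E_1=ym_0\,e_2e_1^\top$. Both $U_1$ and $V_1$ have second moment matrix $I+O(y^2)$.

At step $1$, we get $\bar h^\ell=e_1+O(y)$ and $e_2\cdot\bar h^L=y\langle p_1m_0\rangle$. Consequently $\bar b^\ell=y(\langle p_1m_0\rangle-1)e_2+O(y^2)$. Inserting these in (2),

$$E_2=y\big(m_0+m_1(1-\langle p_1m_0\rangle)\big)e_2e_1^\top+O(y^2).$$

The unmasked quenched output is therefore

$$\bar f=y\big(\langle m_0\rangle+\langle m_1\rangle(1-\langle p_1m_0\rangle)\big)+O(y^2).$$

Let $\xi_t=\langle\zeta_t\rangle$ and $\omega=\langle\zeta_0\zeta_1\rangle$. Up to $O(y)$, the relative error $\bar f/y-1$ equals

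$$\mathcal R=-\xi_0\xi_1\quad\text{for RaM},\qquad\mathcal D=-\xi_0\xi_1-(1+\xi_1)(\xi_1+\omega)\quad\text{for dropout}.$$

In the example of the two halves, $\xi_0=\xi_1=0$ and $\omega=\pm1$, which gives the values stated in Section 4.

**Step 2: Comparison of the losses.** Let $v=\mathbb E\xi_1^2$. We have $\mathbb E\mathcal R^2=v^2$ and $\mathbb E[\mathcal D\mid m_1]=-\xi_1(1+\xi_1)$, so $\mathbb E\mathcal D=-v$. Hence

$$\mathbb E\mathcal D^2-\mathbb E\mathcal R^2=\operatorname{Var}\mathcal D.$$

We bound this variance in two ways. First, $|\mathcal D+\omega|\le C|\xi_1|$ and $\operatorname{Var}\omega=\sigma^4/r$. So

$$\sqrt{\operatorname{Var}\mathcal D}\ge\sigma^2r^{-1/2}-C\sqrt v.$$

Second, $\xi_1\ge-1$, so $\xi_1(1+\xi_1)\le0$ whenever $\xi_1\le0$. Since $\xi_1$ is centered and lies in $[-1,B]$, we also have $\mathbb P(\xi_1\le0)\ge\frac12\mathbb E|\xi_1|\ge v/(2B)$. Therefore

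$$\operatorname{Var}\mathcal D\ge\mathbb E\big(\xi_1(1+\xi_1)-v\big)^2\ge\frac{v^3}{2B}.$$

Using the first bound when $v\le c/r$ and the second otherwise gives $\operatorname{Var}\mathcal D\ge cr^{-3}$.

**Step 3: Conclusion.** For small $y$, the truncation in $\mathcal L$ is inactive on the quenched outputs. Their expected losses then differ by at least $y^2(cr^{-3}-Cy)$. This is at least $c'y^2r^{-3}$ when $y$ is at most a small multiple of $r^{-3}$. Since $\mathcal L$ is bounded and Lipschitz, Proposition 3.4 transfers this gap to the ResNets with an error of at most $C\sqrt\gamma$. ∎
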